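\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }
{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}

\begin{document}

\title{An elementary approach to the asymptotics of likelihood-based
cure regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the iid representation and
asymptotic normality of the cure regression estimator of Burke and Patilea.
The existing proof passes uniform laws of large numbers through a
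Glivenko--Cantelli preservation theorem, both for the criterion and for its
second derivatives. We treat the criterion with an inequality for a single
observation. For the second derivatives, we regard the estimated response as
one more real parameter, after which dominated convergence suffices. No
theorem on empirical processes is invoked, and the Glivenko--Cantelli
assumptions on the derivatives of the model can be dropped. Neither
compactness of the parameter space nor concavity of the criterion is assumed.
The oracle properties of the adaptive lasso follow from the same expansion.

\smallskip

{\bf Keywords.} Adaptive lasso; Cure model; iid representation; Synthetic
response.

{\bf MSC 2020 subject classification:} 62N02, 62F12, 62J07
\end{abstract}

\section{Introduction}

In many time-to-event studies, part of the population is \emph{cured} and
would not experience the event however long it were followed. If $\pi(X)$ is
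the probability of cure given covariates $X$, and $T_0$ is the event time of
an uncured subject, the survivor function of the population is the mixture
$\pi(X)+\{1-\pi(X)\}\Pr(T_0>t\mid X)$. Estimating $\pi$ is a binary regression
problem in which censoring hides the response.

Early methods specified the law of $T_0$ parametrically \citep{BG52,F77}, and
later ones semiparametrically \citep{PD00,ST00}; \citet{AVK18} survey the
field. \citet{PVK20} leave this law unspecified. So do \citet{BP21}, henceforth
BP, who insert a synthetic response in the Bernoulli likelihood. Their response
is built by inverse probability censoring weighting, in the tradition of
\citet{KSV81} and \citet{RF00}. Their main result, Theorem 4.2, states that the
maximizer has an iid representation and is asymptotically normal. (We use the
numbering of the arXiv version.)

The only earlier proof of that theorem known to us is the one in BP. It applies
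the preservation theorem of \citet[Theorem 3]{VW00} to the logits of the model,
and again to four families of derivatives for each pair of coordinates. The
preservation theorem rests in turn on the characterization of
Glivenko--Cantelli classes by random entropy \citep{GZ84}. The Hessian is split
into two parts. Each is compared, uniformly over the parameter space, first
with its version under the true censoring law and then with its expectation.

We keep the classical outline, consistency followed by linearization of the
score, and remove this machinery. (i) Consistency needs only a one-sided bound
on the criterion, which we obtain by replacing one observation at a time.
(ii) The censoring estimator enters each term of the Hessian through one real
number. A single modulus of continuity therefore absorbs the errors in the
censoring law and in the parameter together, and no uniform law is needed for
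any derivative. (iii) The resulting expansion also gives the oracle theorem of
BP, without an argument on the convergence of maximizers. The only limit
theorems we use are dominated convergence, Slutsky's lemma, and the ordinary
law of large numbers and central limit theorem.

The individual devices are known, and our contribution is to show that they
suffice. The inequality in (i) merges symmetrization \citep{GZ84} with the
contraction principle of \citet[Theorem 4.12]{LT91}, following the two-point
proof in \citet[Lemma 5]{MZ03}. Contraction is a familiar tool for nonconvex
$M$-estimators; see, e.g., \citet{BPo22}. We write the criterion as a
quasi-likelihood integral \citep{W74}. Step (ii) adapts the local argument of
\citet[Lemma 4.3]{NM94} to responses that are perturbed separately. In (iii),
proving the rate first and reading the zeros from the score is an idea of
\citet{FL01}. Everything we need from these sources is proved below.

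Section \ref{sec:prelim} sets out the model and Section \ref{sec:est} the
estimators. Section \ref{sec:asy} states the results, and Section
\ref{sec:disc} comments on them. All proofs are in the Appendix (Section
\ref{sec:app}).

\section{Preliminaries}\label{sec:prelim}

Let $B\in\{0,1\}$ indicate cure, and let $T_0,C\in(0,\infty)$ be the latency
and censoring times. Put $T=T_0$ if $B=0$ and $T=\infty$ if $B=1$. An
observation is $Z=(Y,\Delta,X)$, where $Y=\min(T,C)$,
$\Delta=(1-B)\ind(T_0\le C)$, and $X$ lies in an arbitrary covariate space.
Throughout, as in BP,
\begin{equation}\label{indep}
T_0\perp C\mid X \qquad\text{and}\qquad B\perp(T_0,C)\mid X .
\end{equation}
Write $S_C(t-\mid x)=\Pr(C\ge t\mid X=x)$, and let $\widehat S_C$ be an
estimator of $S_C$.

The cure model is a family $\pi_\theta=\pi(X;\theta)$ indexed by
$\theta=(\theta_{(0)},\ldots,\theta_{(p)})^\top\in\Theta\subset
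\mathbb{R}^{p+1}$. We abbreviate $\pi_{\theta_0}$ to $\pi_0$, and dots denote
derivatives in $\theta$. For a function $f$ of an observation,
$Pf=\E f(Z)$ and $P_nf=n^{-1}\sum_{i=1}^n f(Z_i)$. We use the Euclidean norm
for vectors and the operator norm for matrices.

\section{Estimation and inference}\label{sec:est}

\subsection{Likelihood-based estimation}

The synthetic response and its estimate are
$$
B^*=1-\frac{\Delta}{S_C(Y-\mid X)},\qquad
\widehat B^*=1-\frac{\Delta}{\widehat S_C(Y-\mid X)},
$$
with $0/0=0$. Given a weight $\omega=\omega(X)$, the estimator
$\widehat\theta$ of BP maximizes over $\Theta$ the criterion
$$
M_n(\theta)=P_n\big[\omega\{\widehat B^*\log\pi_\theta
+(1-\widehat B^*)\log(1-\pi_\theta)\}\big].
$$
Where the model is differentiable, the gradient of $M_n$ is
$$
U_n(\theta)=P_n\{(\widehat B^*-\pi_\theta)\varphi_\theta\},\qquad
\varphi_\theta=\frac{\omega\,\dot\pi_\theta}{\pi_\theta(1-\pi_\theta)} .
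$$
Responses with weight zero affect neither the estimators nor the statements
below, so we redefine $B^*=\widehat B^*=\pi_0$ on $\{\omega=0\}$.

\subsection{Variable selection}

For $\gamma>0$ and $\lambda=\lambda_n\ge0$, the adaptive lasso estimator
$\widehat\theta_\lambda$ \citep{Z06} maximizes over $\Theta$
\begin{equation}\label{alasso}
M_n(\theta)-\sum_{j=0}^p v_j|\theta_{(j)}|,\qquad v_0=0,\quad
v_j=\frac{\lambda}{n}|\widehat\theta_{(j)}|^{-\gamma}\quad(j\ge1).
\end{equation}
An infinite $v_j$ holds the $j$th coordinate at zero. As in BP, the definitions
presuppose that the maxima are attained. Any measurable choice of maximizers,
defined with probability tending to one, may be used.

\section{Asymptotic results}\label{sec:asy}

\begin{assumption}\label{a:data} \emph{(The data)}
$Z_1,\ldots,Z_n$ are independent copies of $Z$.
\end{assumption}

\subsection{Consistency}

\begin{assumption}\label{a:model} \emph{(The cure model on $\Theta$)}
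\begin{enumerate}
\item\label{a:w} $\omega$ is bounded and nonnegative, and $P\omega>0$.
\item\label{a:true} $\Pr(B=1\mid X)=\pi_{\theta_0}$ for some
$\theta_0\in\Theta$. For some $c\in(0,1/2)$, each $\pi_\theta$ lies in
$[c,1-c]$ almost surely. Each map $\theta\mapsto\pi(x;\theta)$ is continuous.
\item\label{a:sep} The function $\rho(\theta)=P(\omega|\pi_\theta-\pi_0|)$
satisfies $\inf_{\|\theta-\theta_0\|>\eta}\rho(\theta)>0$ for every $\eta>0$.
\item\label{a:gc} $\sup_{\theta\in\Theta}|(P_n-P)\pi_\theta|=\op(1)$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:cens} \emph{(The censoring estimator)}
For some function $\tau$, we have $T_0\le\tau(X)$ almost surely,
$s:=\inf_{x:\,\omega(x)>0}S_C(\tau(x)-\mid x)>0$, and
$$
r_n:=\sup_{x:\,\omega(x)>0}\ \sup_{y\le\tau(x)}
|\widehat S_C(y-\mid x)-S_C(y-\mid x)|=\op(1).
$$
\end{assumption}

We state consistency in a form that covers both estimators.

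\begin{theor}\label{th:cons}
Under Assumptions \ref{a:data}--\ref{a:cens}, every random sequence
$\theta_n\in\Theta$ with $M_n(\theta_n)\ge M_n(\theta_0)-\op(1)$ converges to
$\theta_0$ in probability. In particular, $\widehat\theta$ is consistent.
\end{theor}

\subsection{Asymptotic normality}

\begin{assumption}\label{a:local} \emph{(The cure model near $\theta_0$)}
$\Theta$ contains an open ball $\mathcal N$ centred at $\theta_0$ on which each
map $\theta\mapsto\pi(x;\theta)$ has two continuous derivatives. The variable
$$
G=\omega\sup_{\theta\in\mathcal N}
\big(\|\dot\pi_\theta\|^2+\|\ddot\pi_\theta\|\big)
$$
is integrable, and the matrix
$$
A=P(\varphi_{\theta_0}\dot\pi_{\theta_0}^\top)
=\E\left[\frac{\omega\,\dot\pi_{\theta_0}\dot\pi_{\theta_0}^\top}
{\pi_0(1-\pi_0)}\right]
$$
is positive definite.
\end{assumption}

\begin{assumption}\label{a:iid} \emph{(I.I.D. representation)}
For some function $\mu_C(Z)$ with $P\mu_C=0$ and $P\|\mu_C\|^2<\infty$,
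$$
P_n\{(\widehat B^*-B^*)\varphi_{\theta_0}\}=P_n\mu_C+\op(n^{-1/2}).
$$
\end{assumption}

The following is the main theorem.

\begin{theor}\label{th:main}
Under Assumptions \ref{a:data}--\ref{a:iid}, put
$\mu=(B^*-\pi_0)\varphi_{\theta_0}$ and $V=\Var(\mu+\mu_C)$. Then
$$
\widehat\theta-\theta_0
=A^{-1}\frac1n\sum_{i=1}^n\{\mu(Z_i)+\mu_C(Z_i)\}+\op(n^{-1/2}),
$$
and $\sqrt n(\widehat\theta-\theta_0)$ converges in law to
$N_{p+1}(0,A^{-1}VA^{-1})$.
\end{theor}

This is the conclusion of Theorem 4.2 of BP, and their hypotheses imply ours.
Assumptions \ref{a:data} and \ref{a:model} follow from their Assumptions 4.1
and 4.2, with continuity supplied by their Assumption 4.4.1. Assumption
\ref{a:cens} consists of hypotheses of their Lemma 4.1, which their theorem
imposes. Assumption \ref{a:local} is a local form of their Assumption 4.4: it
keeps the integrable envelopes and omits the requirement that the derivative
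classes be Glivenko--Cantelli. Assumption \ref{a:iid} is their Assumption 4.5
for the single function $\varphi_{\theta_0}$.

\subsection{Oracle properties for the adaptive lasso}

Let $\mathcal A=\{0\}\cup\{j:\theta_{0,(j)}\ne0\}$ and
$\mathcal A_n=\{0\}\cup\{j:\widehat\theta_{\lambda,(j)}\ne0\}$. A subscript
$\mathcal A$ selects the corresponding subvector or principal submatrix.

\begin{theor}\label{th:oracle}
Suppose that Assumptions \ref{a:data}--\ref{a:iid} hold,
$\lambda/\sqrt n\to0$, and $\lambda n^{(\gamma-1)/2}\to\infty$. Then
\begin{enumerate}
\item $\Pr(\mathcal A_n=\mathcal A)\to1$;
\item $(\widehat\theta_\lambda-\theta_0)_{\mathcal A}
=(A_{\mathcal A})^{-1}P_n(\mu+\mu_C)_{\mathcal A}+\op(n^{-1/2})$, and
$\sqrt n(\widehat\theta_\lambda-\theta_0)_{\mathcal A}$ converges in law to
$N(0,(A_{\mathcal A})^{-1}V_{\mathcal A}(A_{\mathcal A})^{-1})$.
\end{enumerate}
\end{theor}

This is Theorem 4.3 of BP, without their restriction that $\pi(X;\theta)$ be a
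function of $X^\top\theta$.

\section{Discussion}\label{sec:disc}

The one uniform law in the argument concerns the model itself and is used only
for consistency. Since $\Theta$ need not be compact and $M_n$ need not be
concave, the usual finite-cover and convexity arguments are unavailable at that
point, and Lemma \ref{l:global} takes their place. Afterwards only a
neighbourhood of $\theta_0$ matters. BP offer H\"older conditions on the
derivatives as an alternative to their Glivenko--Cantelli conditions. Lemma
\ref{l:local} shows that continuity and a local envelope are enough.

The iid representation of the censoring estimator is a hypothesis here, as it
is in the theorem of BP, and it is used only for the score at $\theta_0$. For
its verification in particular censoring models we refer to their Section 8.2.

\section{Appendix}\label{sec:app}

\subsection{Proofs}

By continuity, the suprema below may be taken over countable dense sets and are
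therefore measurable. For the same reason, $c\le\pi_\theta\le1-c$ holds for all
$\theta$ outside a single null set.

The model for the censoring enters Theorem \ref{th:cons} and Lemma
\ref{l:local} only through three facts:
\begin{equation}\label{facts}
\E(B^*\mid X)=\pi_0,\qquad 1-\frac1s\le B^*\le1,\qquad
e_n:=\max_{i\le n}|\widehat B_i^*-B_i^*|=\op(1).
\end{equation}
Only the case $\omega>0$ needs checking. If $\Delta=0$, both responses equal
$1$. If $\Delta=1$, then $Y=T_0\le\tau(X)$, so $S_C(Y-\mid X)\ge s$. This gives
the bounds on $B^*$, and $e_n\le2r_n/s^2$ whenever $r_n\le s/2$. Finally, by
\eqref{indep},
$$
\E(1-B^*\mid T_0,X)
=\frac{\E\{(1-B)\ind(C\ge T_0)\mid T_0,X\}}{S_C(T_0-\mid X)}=1-\pi_0 .
$$

\begin{lemma}\label{l:global}
Let Assumptions \ref{a:data} and \ref{a:model} hold. Let $g_\theta$,
$\theta\in\Theta$, be measurable functions of $Z$ such that, almost surely,
$g_{\theta_0}=0$ and $|g_\theta-g_{\theta'}|\le L|\pi_\theta-\pi_{\theta'}|$
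for all $\theta,\theta'$, where $L$ is a constant. Then
$\sup_\theta(P_n-P)g_\theta=\op(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:global}]
Let $\varepsilon,\varepsilon_1,\ldots,\varepsilon_n$ be independent fair signs,
independent of the data. For any bounded nonrandom function
$\theta\mapsto F_\theta$,
\begin{align*}
\E\sup_\theta\{F_\theta+g_\theta-Pg_\theta\}
&\le\tfrac12\E\sup_{\theta,\theta'}
   \{F_\theta+F_{\theta'}+2(g_\theta-g_{\theta'})\}\\
&\le\tfrac12\E\sup_{\theta,\theta'}
   \{F_\theta+F_{\theta'}+2L|\pi_\theta-\pi_{\theta'}|\}\\
&=\E\sup_\theta\{F_\theta+2L\varepsilon\pi_\theta\}.
\end{align*}
The first line holds because $F_\theta+g_\theta-Pg_\theta$ is the average of
$F_\theta+2g_\theta$ and $\E(F_\theta-2g_\theta)$. For the last line, symmetry
in $(\theta,\theta')$ lets us drop the absolute value, after which the supremum
splits into the two cases $\varepsilon=\pm1$.

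Apply this inequality to $Z_1,\ldots,Z_n$ in turn, each time conditioning on
the other $n-1$ summands and taking their sum as $F_\theta$. We obtain
\begin{equation}\label{compare}
n\,\E\sup_\theta(P_n-P)g_\theta
\le2L\,\E\sup_\theta\sum_{i=1}^n\varepsilon_i\pi(X_i;\theta).
\end{equation}
Put $a_0=0$ and $a_k=k\,\E\sup_\theta|(P_k-P)\pi_\theta|$. Assumption
\ref{a:model}.\ref{a:gc} and dominated convergence give $a_k=o(k)$. Condition
on the signs, of which $k$ are positive, say. Centre each $\pi(X_i;\theta)$ at
$P\pi_\theta\in[0,1]$ and group the terms by sign. The supremum on the right of
\eqref{compare} then has conditional mean at most
$a_k+a_{n-k}+|\sum_i\varepsilon_i|$, so its mean is at most
$2\max_{k\le n}a_k+\sqrt n=o(n)$. Since
$\sup_\theta(P_n-P)g_\theta\ge(P_n-P)g_{\theta_0}=0$, Markov's inequality
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Define
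$$
g_\theta=\omega\int_{\pi_0}^{\pi_\theta}\frac{B^*-t}{t(1-t)}\,dt,
\qquad L=\frac{\sup\omega}{s\,c(1-c)} .
$$
By \eqref{facts}, $|B^*-t|\le1/s$ for $t\in[0,1]$, so Lemma \ref{l:global}
applies. Replacing $B^*$ by $\widehat B^*$ turns $P_ng_\theta$ into
$M_n(\theta)-M_n(\theta_0)$ and changes it by at most $Le_n$. Hence
$P_ng_{\theta_n}\ge-\op(1)$. Next, $\E(B^*\mid X)=\pi_0$, the bound
$t(1-t)\le1/4$ and the Cauchy--Schwarz inequality give
$$
-Pg_\theta
=\E\left[\omega\int_{\pi_0}^{\pi_\theta}\frac{t-\pi_0}{t(1-t)}\,dt\right]
\ge2P\{\omega(\pi_\theta-\pi_0)^2\}\ge\frac{2\rho(\theta)^2}{P\omega}.
$$
Therefore
$$
\frac{2\rho(\theta_n)^2}{P\omega}
\le\sup_\theta(P_n-P)g_\theta-P_ng_{\theta_n}\le\op(1),
$$
and Assumption \ref{a:model}.\ref{a:sep} yields $\theta_n-\theta_0=\op(1)$.
\end{proof}

\begin{lemma}\label{l:local}
Let Assumptions \ref{a:data}--\ref{a:local} hold, and let
$\theta_n=\theta_0+\op(1)$. There are matrices $A_n=A+\op(1)$ such that, with
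probability tending to one,
$$
U_n(\theta_n)=U_n(\theta_0)-A_n(\theta_n-\theta_0).
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:local}]
For $\theta\in\mathcal N$ and $b\in\mathbb R$, the Jacobian of
$(\pi_\theta-b)\varphi_\theta$ in $\theta$ is
$$
H(\theta,b)=\varphi_\theta\dot\pi_\theta^\top
+(\pi_\theta-b)\,\omega\left\{\frac{\ddot\pi_\theta}{\pi_\theta(1-\pi_\theta)}
-\frac{(1-2\pi_\theta)\dot\pi_\theta\dot\pi_\theta^\top}
{\pi_\theta^2(1-\pi_\theta)^2}\right\}.
$$
When $\theta_n\in\mathcal N$, the stated identity thus holds with
$$
A_n=\int_0^1P_nH\big(\theta_0+t(\theta_n-\theta_0),\widehat B^*\big)\,dt .
$$
Otherwise set $A_n=A$. The matrix $H(\theta,b)$ is continuous in $(\theta,b)$,
and its norm is at most a constant times $(1+|b|)G$. Put $H_0=H(\theta_0,B^*)$.
By \eqref{facts}, $PH_0=A$, so $P_nH_0=A+\op(1)$. For small $\delta>0$, let
$$
D_\delta=\sup\big\{\|H(\theta,b)-H_0\|:\
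\|\theta-\theta_0\|\le\delta,\ |b-B^*|\le\delta\big\}.
$$
As $B^*$ is bounded, dominated convergence gives $PD_\delta\to0$ when
$\delta\downarrow0$. On the event
$\{\|\theta_n-\theta_0\|\le\delta,\ e_n\le\delta\}$, whose probability tends to
one, we have $\|A_n-P_nH_0\|\le P_nD_\delta$. By Markov's inequality, for every
$\eta>0$,
$$
\limsup_n\Pr(\|A_n-P_nH_0\|>\eta)\le PD_\delta/\eta .
$$
Now let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{facts} and the integrability of $G$, the function $\mu$ is centred
and square integrable. Assumption \ref{a:iid} gives
\begin{equation}\label{score}
U_n(\theta_0)=P_n(\mu+\mu_C)+\op(n^{-1/2})=\Op(n^{-1/2}).
\end{equation}
By Theorem \ref{th:cons}, Lemma \ref{l:local} applies to $\widehat\theta$. With
probability tending to one, $A_n$ is invertible and
$\widehat\theta\in\mathcal N$, so that $U_n(\widehat\theta)=0$. Then
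$$
\widehat\theta-\theta_0=A_n^{-1}U_n(\theta_0)
=A^{-1}P_n(\mu+\mu_C)+\op(n^{-1/2}).
$$
The central limit theorem and Slutsky's lemma give the limit law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
For $j\ge1$,
$$
\sqrt n\,v_j=\frac{\lambda}{\sqrt n}\,|\widehat\theta_{(j)}|^{-\gamma}
=\lambda n^{(\gamma-1)/2}\,|\sqrt n\,\widehat\theta_{(j)}|^{-\gamma}.
$$
By Theorem \ref{th:main}, $\sqrt n\,v_j$ therefore tends in probability to $0$
for $j\in\mathcal A$ and to $\infty$ for $j\notin\mathcal A$. Comparing
\eqref{alasso} at $\widehat\theta_\lambda$ and at $\theta_0$ gives
$$
M_n(\widehat\theta_\lambda)\ge M_n(\theta_0)
-\sum_{j\in\mathcal A}v_j|\theta_{0,(j)}|=M_n(\theta_0)-\op(1),
$$
so $\widehat\theta_\lambda$ is consistent by Theorem \ref{th:cons}. We argue
from now on with probability tending to one. In particular,
$\mathcal A\subset\mathcal A_n$ and $\widehat\theta_\lambda\in\mathcal N$.

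Put $u=\widehat\theta_\lambda-\theta_0$ and $R=U_n(\widehat\theta_\lambda)$.
Lemma \ref{l:local} gives
\begin{equation}\label{lin}
A_nu=U_n(\theta_0)-R .
\end{equation}
Optimality in the $j$th coordinate gives $|R_j|\le v_j$, with
$R_j=v_j\operatorname{sign}(\widehat\theta_{\lambda,(j)})$ if
$\widehat\theta_{\lambda,(j)}\ne0$. Thus $u_jR_j\ge0$ for $j\notin\mathcal A$,
and \eqref{lin} implies
$$
u^\top A_nu\le\|u\|\Big(\|U_n(\theta_0)\|+\sum_{j\in\mathcal A}v_j\Big).
$$
Since $A$ is positive definite, \eqref{score} gives $u=\Op(n^{-1/2})$, and then
\eqref{lin} gives $R=\Op(n^{-1/2})$. For $j\notin\mathcal A$ we therefore have
$|R_j|<v_j$, which forces $\widehat\theta_{\lambda,(j)}=0$. This proves the
first assertion. The rows of \eqref{lin} indexed by $\mathcal A$ now read
$$
(A_n)_{\mathcal A}\,u_{\mathcal A}=U_n(\theta_0)_{\mathcal A}+\op(n^{-1/2}).
$$
As $A_{\mathcal A}$ is positive definite, the second assertion follows from
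\eqref{score} and the central limit theorem.
\end{proof}

\end{document}
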